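\documentclass[onecolumn,secnumarabic,amsmath,amssymb,nofootinbib,aps,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Lattice Ising ferromagnets are far from every Cox distribution, at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Correlated binary data are commonly modeled either by an Ising distribution or by a \emph{Cox distribution}, whose spins are independent given a Gaussian latent vector. The dichotomized Gaussian is a limiting case of the latter. It has been suggested that a Cox distribution can replace an Ising distribution whenever mean field methods are accurate. This article compares the two as whole distributions, for Ising models with nonnegative couplings, nonnegative external fields and bounded local fields. Suppose that a positive fraction of the $N$ spins lie in large clusters of couplings bounded away from zero. Then the overlap with \emph{every} Cox distribution is exponentially small in $N$, on any graph and at any positive, finite temperature. The obstruction is a sign: the effective three-spin and four-spin interactions of such a model are never positive, whereas a weakly correlated Gaussian latent vector imitating it produces positive ones. On the cubic lattice of dimension $d\ge2$ in zero field, the smallest Kullback--Leibler divergence from a Cox distribution to the Ising distribution is also computed, to leading order at high temperature. It is $130\,\beta^8$ per spin when $d=2$.
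\end{abstract}

\maketitle

\section{Introduction}

Two families of distributions are widely used for correlated binary variables $s\in\{-1,1\}^N$. The first is the Ising distribution
\begin{equation}
P(s)=\frac1Z\exp\Big(\sum_i h_is_i+\sum_{i<j}J_{ij}s_is_j\Big),
\end{equation}
which has maximal entropy given its means and covariances. The second is the Cox distribution, which is much easier to sample: one draws a normal vector $r$, and then independent spins with means $\tanh r_i$.

It is convenient to include the limiting cases of the second family. I will call \emph{Cox distribution} the law of
\begin{equation}
\label{eq:cox}
s_i=\sign\big(a_i+w_iX_i+(1-w_i)\xi_i\big),\qquad a_i\in[-\infty,\infty],\quad w_i\in[0,1].
\end{equation}
Here $X$ is a centered normal vector with unit variances and an arbitrary, possibly singular, correlation matrix $R$. The $\xi_i$ are independent of $X$ and of each other, with distribution function $(1+\tanh x)/2$. For $w_i<1$ this is the model above, with $r_i=(a_i+w_iX_i)/(1-w_i)$. For $w_i=1$ it is the dichotomized Gaussian. The law depends continuously on $(a,w,R)$, so the family is compact. It is closed under marginalization and under spin flips.

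Wohrer \cite{Wohrer} asked when the first family can be replaced by the second. He wrote the Ising distribution as a latent variable model with a non-Gaussian latent field, and studied normal approximations of that field. From weak coupling expansions and numerical comparisons of covariances, he proposed that the replacement is possible in the domain where mean field methods work. He left open how best to choose the self-couplings $J_{ii}$, which determine the variances of the latent field.

Rigorous results on this question are few. The closest one that I know is due to Slud \cite{Slud}: a dichotomized stationary Gaussian sequence, if not independent, is not a Markov chain of any order. This is a qualitative statement in one dimension. The sign of a \emph{massless} Gaussian field is known to be non-Gibbsian \cite{nonGibbs}, and dichotomized Gaussians have been compared with divide and color models \cite{FS}. Their higher order interactions have been studied in statistics and in neuroscience \cite{CW,Macke,Shimazaki}. In the positive direction, a weakly coupled Curie--Weiss model is close to a dichotomized Gaussian \cite{CNL}. Also, in a uniform field, with bounded row sums and $\sum J_{ij}^2=o(N)$, a product distribution already achieves a divergence $o(N)$ \cite{BM}.

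This article treats couplings that do not vanish as $N$ grows, as on a lattice. A \emph{ferromagnet} is an Ising distribution with all $J_{ij}\ge0$ and all $h_i\ge0$. (Nonpositive fields are covered by a global flip.) A \emph{$\kappa$-bond} is a pair with $J_{ij}\ge\kappa$, and a \emph{$\kappa$-cluster} is a connected component of $\kappa$-bonds. A site $i$ is \emph{$L$-bounded} if $h_i+\sum_{j\ne i}J_{ij}\le L$. The number $\kappa$ may be arbitrarily small and $L$ arbitrarily large, so there is no restriction on the temperature.

\begin{theorem}
\label{th:local}
For all $\kappa,L>0$ there are an integer $n$ and $\eta>0$ with the following property. In any ferromagnet, let $B$ be a set of $n$ sites that are $L$-bounded and connected within $B$ by $\kappa$-bonds. Then the marginal on $B$ is at total variation distance at least $\eta$ from every Cox distribution.
\end{theorem}

\begin{theorem}
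\label{th:global}
For all $\kappa,L>0$ there is an integer $n$, and for each $\alpha>0$ there are $c>0$ and $N_0$, with the following property. Let $P$ be a ferromagnet on $N\ge N_0$ sites, all $L$-bounded, of which at least $\alpha N$ lie in $\kappa$-clusters of size at least $n$. Then every Cox distribution $Q$ satisfies
\begin{equation}
\sum_s\min\{P(s),Q(s)\}\le e^{-cN}.
\end{equation}
\end{theorem}

In particular, one sample distinguishes $P$ from $Q$ with exponentially small error. Both $\KL(P\|Q)$ and $\KL(Q\|P)$ are at least $cN-\ln2$, since the overlap is at least $\frac12e^{-\KL}$. Even a mixture of $e^{cN/2}$ Cox distributions has overlap at most $e^{-cN/2}$ with $P$. The theorem covers every large connected graph of bounded degree with a uniform coupling $\beta>0$ and a uniform field, including critical points and phase coexistence.

The constant $c$ is not explicit. The third result gives the size of the error on a lattice at high temperature.

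\begin{theorem}
\label{th:rate}
Let $d\ge2$, and let $P$ be the nearest neighbor Ising distribution on $(\mathbb Z/\ell\mathbb Z)^d$ with coupling $\beta>0$ and zero field. As $\beta\to0$ and $\ell\to\infty$, at any relative speed,
\begin{equation}
\frac1{N\beta^8}\inf_{Q\ \mathrm{Cox}}\KL(Q\|P)\longrightarrow
\gamma_d:=8d^2\binom{2d}{3}+2\binom{2d}{4}.
\end{equation}
Thus $\gamma_2=130$ and $\gamma_3=1470$.
\end{theorem}

I first derive a sign rule for ferromagnets (Section \ref{sec:sign}), and show that weakly correlated Cox distributions break it (Section \ref{sec:cox}). A large cluster always contains weakly correlated sites, which gives Theorem \ref{th:local} (Section \ref{sec:local}). Section \ref{sec:global} passes from marginals to whole distributions, and Section \ref{sec:rate} proves Theorem \ref{th:rate}. The longer auxiliary proofs are in the Appendices. Griffiths' inequalities and the high temperature expansion are used in their textbook form \cite{FV}.

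\section{A sign rule for ferromagnets}
\label{sec:sign}

Write $s_S=\prod_{i\in S}s_i$. A positive distribution $p$ on a few spins has a unique expansion
\[
\ln p(s)=\sum_S\theta_S\,s_S .
\]
I call the $\theta_S$ its \emph{effective interactions}. The \emph{symmetrization} of $p$ is $(p(s)+p(-s))/2$.

\begin{proposition}
\label{pr:sign}
In a ferromagnet, the marginal on any three sites has $\theta_i\ge0$, $\theta_{ij}\ge0$ and $\theta_{123}\le0$. The symmetrized marginal on any four sites has $\theta_{ij}\ge0$ and $\theta_{1234}\le0$.
\end{proposition}

The proof is an application of the change of variables of Ellis and Monroe \cite{EM}. At zero temperature, the last inequality becomes the known monogamy inequality for minimal cuts \cite{HHM}.

\begin{proof}
First take $h=0$. Consider four independent copies of the model, and let $\sigma_i\in\{-1,1\}^4$ collect the four values of spin $i$. Put $y_i=O\sigma_i$, with the orthogonal matrix
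\begin{equation}
\label{eq:O}
O=\frac12\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\-1&1&1&-1\end{pmatrix}.
\end{equation}
The possible values of $y_i$ are the eight vectors $\pm2e_k$ and the eight sign vectors whose coordinates have product $1$. Any monomial in the coordinates has a nonnegative sum over each of these two sets. For the second set, this is because the monomial is a character of a group.

The probability of prescribed values at sites $1,\dots,4$ is proportional to
\[
F(y_1,\dots,y_4)=\sum_{y_5,\dots,y_N}\exp\Big(\sum_{i<j}J_{ij}\,y_i\cdot y_j\Big).
\]
Expanding the exponential shows that $F$ is a power series with nonnegative coefficients. Hence
\[
F(2e_1,2e_2,2e_3,2e_4)\ge F(2e_1,2e_2,2e_3,-2e_4).
\]
On the left, the four copies display the four patterns with $s_1=1$ and $s_1s_2s_3s_4=-1$. On the right, they display those with $s_1=1$ and $s_1s_2s_3s_4=1$. Taking logarithms gives $\theta_{1234}\le0$. In the same way, $F(2e_1,2e_1,2e_2,2e_3)\ge F(2e_1,-2e_1,2e_2,2e_3)$ gives $\theta_{12}\ge0$.

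For $h\ge0$, replace the fields by couplings $J_{0i}=h_i$ to an extra spin $s_0$. Summing over $s_0$ gives the symmetrization of $P$, whence the statement on four sites. Conditioning on $s_0=1$ gives $P$. So the interactions $\theta_i,\theta_{ij},\theta_{123}$ of a triple are the interactions $\theta_{0i},\theta_{ij},\theta_{0123}$ of a quadruple in zero field.
\end{proof}

\section{The opposite sign in Cox distributions}
\label{sec:cox}

For a site with $w>0$, put $t=a/w$. This can be viewed as the mean of its Gaussian input. The effective field of the isolated spin is
\[
\lambda(t)=\tanh^{-1}\E\,\sign\big(w(t+X)+(1-w)\xi\big),
\]
an odd function with $\lambda'>0$. Its nonlinearity is measured by the odd function
\begin{equation}
\varphi(\theta)=\frac{\lambda''(t)}{\lambda'(t)^2},\qquad \theta=\lambda(t).
\end{equation}

\begin{lemma}
\label{lem:convex}
For $0<w\le1$, one has $\varphi(\theta)>0$ for $\theta>0$, and $\varphi'(0)>0$.
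\end{lemma}

Thus the effective field grows faster than linearly with the input. When a spin receives small inputs from several others, this produces a positive interaction between all of them.

\begin{proposition}
\label{pr:cox}
For $0<w_0\le1$ and $T>0$ there is $\delta\in(0,1)$ such that the following holds for Cox distributions with $w_i\ge w_0$, $|t_i|\le T$ and $0<R_{ij}\le\delta$ for all $i\ne j$.

(a) On three spins, if $t\neq0$ and all $\theta_i,\theta_{ij}\ge0$, then $\theta_{123}>0$.

(b) On four spins, if $t=0$ and all $\theta_{ij}\ge0$, then $\theta_{1234}>0$.
\end{proposition}

Both statements are proved in Appendix \ref{app:cox}. No relation is assumed between the sizes of the different $R_{ij}$. This is why no information on the geometry of the graph, or on the decay of correlations, will be needed.

\section{Separation on a cluster}
\label{sec:local}

I now prove Theorem \ref{th:local}. For fixed $n\ge2$, the closure of the set of marginals in the theorem is compact, and so is the Cox family. It suffices to show that they are disjoint when $n$ is large.

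\subsubsection*{Constraints on the Ising side}

Let $s,s'$ be independent samples of the ferromagnet, and let $U$ be the set where they differ. Given $U$, the spins $s_i$, $i\in U$, form a ferromagnet with couplings $2J$ and zero field. Moreover,
\[
\Cov(s_i,s_j)=2\,\E\big[s_is_j\mathbf 1_{i,j\in U}\big].
\]
An $L$-bounded site belongs to $U$ with probability at least $q=(1-\tanh^2L)/2$, whatever the other spins are. If $i,j$ are joined by a path of $k\ge1$ $\kappa$-bonds in $B$, Griffiths' inequalities therefore give
\begin{equation}
\label{eq:cov}
\Cov(s_i,s_j)\ge2q^{k+1}\tanh^k(2\kappa)\ge c_0^k,\qquad c_0=q^2\tanh(2\kappa).
\end{equation}
In addition, $\E s_i\ge0$, and the conditional probability of either value of a spin of $B$, given the others, is at most $p_0=(1+\tanh L)/2$. These properties pass to the closure. They keep all probabilities bounded away from zero, so Proposition \ref{pr:sign} passes to the closure too.

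\subsubsection*{Finding weakly correlated sites}

Suppose that a member of the closure is a Cox distribution. For $i\ne j$, the covariance of $s_i$ and $s_j$ is at most the standard deviation of $\E[s_i|X_i]$, hence at most $w_i/(1-w_i)$. By eq.~(\ref{eq:cov}) with $k=1$, every site has $w_i\ge w_0:=c_0/2$. Since $0\le\E s_i\le\tanh L$, we get $0\le t_i\le T$ for some $T=T(\kappa,L)$. The covariance is nondecreasing in $R_{ij}$ and vanishes at $R_{ij}=0$, so eq.~(\ref{eq:cov}) also gives $R_{ij}>0$ for all pairs. Let $\delta$ be given by Proposition \ref{pr:cox}. It does not depend on $n$.

Consider $k$ sites whose correlations $R_{ij}$ all exceed $\delta$. By Slepian's inequality \cite{Slepian}, the probability that these spins all equal $1$ can only decrease if we replace $X_i$ by $\sqrt\delta\,Z_0+\sqrt{1-\delta}\,Z_i$, with independent standard normal $Z_i$. Fix $p_1\in(p_0,1)$. There is $z=z(\kappa,L)$ such that, given $Z_0$ with $Z_0\ge z$, the spins independently equal $1$ with probability at least $p_1$. Hence
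\[
\Pr(Z_0\ge z)\,p_1^k\le p_0^k,
\]
which bounds $k$ in terms of $\kappa$ and $L$. (A comparison of this kind is also used in \cite{nonGibbs}.)

By Ramsey's theorem, for $n$ large enough there are four sites with $0<R_{ij}\le\delta$ for all six pairs. If their $t_i$ all vanish, their marginal is symmetric, and Proposition \ref{pr:cox}(b) contradicts Proposition \ref{pr:sign}. Otherwise, Proposition \ref{pr:cox}(a) gives the contradiction on a triple with $t\ne0$. This proves Theorem \ref{th:local}. \qed

\section{Separation of the whole distributions}
\label{sec:global}

Different marginals do not by themselves imply a small overlap. A Cox distribution can have large collective fluctuations, and a ferromagnet can have several phases. The next two lemmas deal with these two difficulties. Let $W(\nu,\nu')$ be the minimal expected number of differing spins, over all couplings of $\nu$ and $\nu'$.

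\begin{lemma}
\label{lem:transport}
Let $Q_N$ be Cox distributions, and let $P_N,\nu_N$ be any distributions with $\KL(\nu_N\|Q_N)=o(N)$ and $\KL(\nu_N\|P_N)=o(N)$. Then there are Cox distributions $Q_N'$ and distributions $\nu_N'$ with
\[
W(\nu_N',Q_N')=o(N),\qquad \KL(\nu_N'\|P_N)=o(N).
\]
\end{lemma}

Let $P^b$ denote $P$ with all fields increased by $b$. Let $\mathcal G_B^b$ be the set of mixtures of the marginal of $P^b$ on $B$ and of its global flip.

\begin{lemma}
\label{lem:rigid}
Fix $\kappa,L,n$. Let $P_N$ be ferromagnets with all sites $L$-bounded, each with a family of disjoint sets $B$ of $n$ sites connected by $\kappa$-bonds. If $\KL(\nu_N\|P_N)=o(N)$, then along a subsequence
\[
\lim_{b\downarrow0}\ \limsup_{N}\ \frac1N\sum_B\TV\big((\nu_N)_B,\mathcal G_B^b\big)=0 .
\]
\end{lemma}

They are proved in Appendices \ref{app:transport} and \ref{app:rigid}.

\begin{proof}[Proof of Theorem \ref{th:global}]
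Take $n,\eta$ from Theorem \ref{th:local} with parameters $(\kappa,L+1)$. If the conclusion fails, there are admissible $P_N$ and Cox distributions $Q_N$, with $N\to\infty$, whose overlap is $e^{-o(N)}$. The distribution $\nu_N$ proportional to $\min(P_N,Q_N)$ then has divergence $o(N)$ from both. Let $\nu'_N,Q'_N$ be given by Lemma \ref{lem:transport}.

The graph of $\kappa$-bonds has degree at most $L/\kappa$. In its clusters of size at least $n$, choose a maximal set of sites at mutual distance larger than $2n$, and a connected set $B$ of $n$ sites containing each. These sets are disjoint, and there are at least $\alpha'N$ of them, with $\alpha'>0$ independent of $N$.

Let $0<b\le1$. Replace the fields of $P^b$ by couplings to an extra spin, and apply a field to that spin. This produces every mixture of $P^b$ and its flip with weight in $(0,1)$. So, up to a global flip and a limit, each member of $\mathcal G_B^b$ is a marginal covered by Theorem \ref{th:local}. Therefore
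\[
\eta\alpha'N\le\sum_B\TV\big((Q'_N)_B,\mathcal G_B^b\big)\le W(\nu'_N,Q'_N)+\sum_B\TV\big((\nu'_N)_B,\mathcal G_B^b\big).
\]
This contradicts Lemma \ref{lem:rigid}, applied to $\nu'_N$.
\end{proof}

\section{Best Cox approximation at high temperature}
\label{sec:rate}

This section proves Theorem \ref{th:rate}. Two kinds of quadruples contribute. A \emph{star} consists of a site and three of its neighbors, and a \emph{shell} consists of four neighbors of a site. For large $\ell$ each has a unique center, and each site is the center of $\binom{2d}3$ stars and $\binom{2d}4$ shells.

I use two standard high temperature estimates, both uniform in $\ell$. First, for nonempty sets $S$ of bounded diameter and coefficients $|c_S|\le\beta$,
\begin{equation}
\label{eq:H1}
\ln\E_P\exp\sum_Sc_S(s_S-\E_Ps_S)=\tfrac12\big(1+O(\beta)\big)\sum_Sc_S^2 .
\end{equation}
Indeed, under each intermediate tilt of $P$, the cluster expansion shows that the covariance matrix of the $s_S$ is $I+O(\beta)$ in row sum norm. Second, if flipping any one spin changes $U$ by at most $u$, then \cite{Kulske}
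\begin{equation}
\label{eq:H2}
\ln\E_P\exp(U-\E_PU)\le CNu^2 .
\end{equation}

\subsubsection*{Lower bound}

Let $Q$ be a Cox distribution, and put $e_S=\E_Qs_S-\E_Ps_S$. We may assume $\KL(Q\|P)\le2\gamma_d\beta^8N$. Fix an integer $k$, on which the constants below may depend. Consider all nonempty sets of at most four sites and diameter at most $dk+4$. Apply the entropy inequality $\KL(Q\|P)\ge\E_Qf-\ln\E_Pe^f$ to $f=\sum c_Ss_S$, where $c_S$ is $e_S$ truncated to $[-\beta,\beta]$. By eq.~(\ref{eq:H1}),
\begin{equation}
\label{eq:lower}
\KL(Q\|P)\ge\tfrac12\big(1-O(\beta)\big)\sum_S\min(e_S^2,\beta^2).
\end{equation}
Call a cube of side $k$ \emph{good} if $|e_S|\le\beta^{7/2}$ for all singletons and pairs within distance one of it. By eq.~(\ref{eq:lower}), all but $O(\beta N)$ of the $N$ translates of the cube are good. I now work within distance one of a good cube.

Put $\Gamma_{ij}=w_iw_jR_{ij}$, and let $G_i(a_i)$ be the mean of $s_i$ in eq.~(\ref{eq:cox}). The function $G_i$ is odd, and its derivative near zero is bounded below uniformly in $w_i$. Hence $a_i=O(\beta^{7/2})$.

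On at most four sites with small off-diagonal $\Gamma_{ij}$, the derivatives in $a$ of the spin moments are bounded at each order, uniformly in $w$. To see this, note that the Gaussian vector on the sites with $w_i>1/2$ is uniformly nondegenerate. Regress the other Gaussian coordinates on it. A shift of $a$ then amounts to a comparable shift of this vector and of the variables $\xi_i$ on the remaining sites, and their densities have integrable derivatives of all orders.

The Gaussian identity $\partial/\partial\Gamma_{ij}=\partial^2/\partial a_i\partial a_j$ now bounds the derivatives in $\Gamma_{ij}$. The covariance of $s_i,s_j$ is nondecreasing in $\Gamma_{ij}$, with derivative $G_i'G_j'$ at zero. It equals $\beta+O(\beta^3)$ for neighbors and $O(\beta^2)$ for other pairs, as under $P$. Thus $\Gamma_{ij}=O(\beta^2)$ for distinct non-neighbors, while for neighbors
\begin{equation}
\label{eq:Gamma}
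G_i'G_j'\,\Gamma_{ij}=\beta+O(\beta^3).
\end{equation}
Here I used that the even derivatives of $G_i$ at $a_i$ are $O(\beta^{7/2})$.

The Taylor expansion of a joint cumulant in the $\Gamma_{ij}$ is a sum over connected multigraphs, with a factor $\Gamma_{ij}^m/m!$ for an edge of multiplicity $m$ and a factor $G_i^{(\deg i)}(a_i)$ for each vertex. For a star with center $c$, the three edges at $c$ give the only term that is not $O(\beta^5)$. The fourth cumulant under $Q$ is therefore
\[
(\chi(w_c)-2)\beta^3+O(\beta^5),\qquad \chi(w):=2+\frac{G'''(0)}{G'(0)^3}.
\]
For a shell it is $O(\beta^6)$.

Under $P$, the high temperature expansion gives cumulants $-2\beta^3+O(\beta^5)$ for a star and $-2\beta^4+O(\beta^6)$ for a shell. In both cases the tree through the center is counted once in the fourth moment and three times in the products of pairs. The other leading graphs cancel, and the next order vanishes by parity. Returning from cumulants to moments,
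\begin{equation}
\label{eq:es}
e_S=\chi(w_c)\beta^3+O(\beta^{9/2})\quad\text{(star)},\qquad
e_S=2\beta^4+O(\beta^{9/2})\quad\text{(shell)}.
\end{equation}

For $w>0$, $\chi(w)=\varphi'(0)$ is positive by Lemma \ref{lem:convex}. With $v=w^2/(1-w)^2$, expanding $\tanh$ gives
\[
\chi(w)=2+\frac{-2+8v+O(v^2)}{(1-v+O(v^2))^3}=2v+O(v^2).
\]
By continuity, $\chi(w)/w^2$ is bounded below on $(0,1]$. I claim that in a good cube
\begin{equation}
\label{eq:chi}
k^{-d}\sum_c\chi(w_c)^2\ge(1-o(1))\,16d^2(1-1/k)^2\beta^2 .
\end{equation}
This is clear if some $w_c^2$ exceeds $A\beta$, for a large constant $A=A(k)$. Otherwise $G_i'=1+o(1)$ in the cube, and eq.~(\ref{eq:Gamma}) gives $\Gamma_{ij}=(1+o(1))\beta$ for neighbors. Testing $\Gamma\succeq0$ on the vector of alternating signs on the cube yields
\[
k^{-d}\sum_cw_c^2\ge(1-o(1))\,2d(1-1/k)\beta .
\]
The Cauchy--Schwarz inequality then gives eq.~(\ref{eq:chi}).

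Insert eqs.~(\ref{eq:es}) and (\ref{eq:chi}) in eq.~(\ref{eq:lower}), and average over good cubes. This gives
\[
\frac{\KL(Q\|P)}{N\beta^8}\ge8d^2(1-1/k)^2\binom{2d}3+2\binom{2d}4-o(1).
\]
Since $k$ is arbitrary, the lower bound follows.

\subsubsection*{Upper bound}

Let $K\succeq0$ have constant diagonal $v$ and absolute row sums $O(\beta)$. Put
\[
\rho=1-v+2v^2,\qquad\Sigma=K(I-\rho K)^{-1},
\]
and let $Q$ have latent vector $r\sim\mathcal N(0,\Sigma)$. Then $\ln Q(s)=\psi(s)$, where
\[
\psi(x)=\ln\E\exp\Big(x\cdot r-\sum_i\ln2\cosh r_i\Big),\qquad x\in[-1,1]^N .
\]
Let $\E_x$ denote the corresponding tilted expectation. Put $\mu=\E_xr=\nabla\psi(x)$ and $y=r-\mu$. The tilt is log-concave, so the Brascamp--Lieb moment inequality \cite{BL} gives $y_i=O(\beta^{1/2})$ in every $L^p$. Gaussian integration by parts gives
\begin{equation}
\label{eq:ibp}
\mu=\Sigma(x-\E_x\tanh r),\qquad
\E_x[y_iF]=\sum_j\Sigma_{ij}\big(\E_x\partial_jF-\Cov_x(\tanh r_j,F)\big).
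\end{equation}
In particular $\mu_i=O(\beta)$, and $\tanh r_j-r_j=O(\beta^{3/2})$ in every $L^p$.

Taking $F$ linear, and iterating once, gives $\E_xy_i^2=(\Sigma-\Sigma^2)_{ii}+O(\beta^3)=v+O(\beta^3)$. Taking $F$ quadratic shows that $m_3=\max|\E_xy_iy_jy_l|$ satisfies $m_3\le C\beta(m_3+\beta^{5/2})$, so $m_3=O(\beta^{7/2})$. Taking $F=y_i^3$ and $F=y_i^4$ gives $\E_xy_i^4=3v^2+O(\beta^3)$ and $\E_xy_i^5=O(\beta^{7/2})$. From $\tanh r=r-r^3/3+2r^5/15+O(|r|^7)$ we obtain
\[
\E_x\tanh r_i=\rho\mu_i-\mu_i^3/3+O(\beta^{7/2}).
\]
Since $(I+\rho\Sigma)^{-1}\Sigma=K$, the first identity in eq.~(\ref{eq:ibp}) becomes $\mu=Kx+\frac13K(Kx)^3+O(\beta^{9/2})$, with cubes and errors taken coordinatewise. Therefore
\begin{equation}
\label{eq:psi}
\psi(x)-\tfrac12x^\top Kx-\tfrac1{12}\sum_c(Kx)_c^4
\end{equation}
has all partial derivatives $O(\beta^{9/2})$ on $[-1,1]^N$.

Now let $K_0=J+2d\beta I\succeq0$. On spin configurations,
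\[
\tfrac1{12}\sum_c(K_0s)_c^4=\text{const}+\tfrac12\beta^4s^\top Hs+U_4,\qquad
U_4=4d\beta^4\sum_{\rm stars}s_S+2\beta^4\sum_{\rm shells}s_S .
\]
The symmetric matrix $H$ has zero diagonal and absolute row sums bounded by a constant $C_d$. Choose $K=K_0+\beta^4(C_dI-H)\succeq0$. By eq.~(\ref{eq:psi}), $U=\ln(Q/P)$ equals $U_4$ plus a function that changes by $O(\beta^{9/2})$ under each flip.

Put $\Lambda(\tau)=\ln\E_Pe^{\tau(U-\E_PU)}$. Half the sum of the squared coefficients of $U_4$ is $\gamma_d\beta^8N$. Equations (\ref{eq:H1}) and (\ref{eq:H2}), with H\"older's inequality applied in both directions, give $\Lambda(\tau)/(N\beta^8)\to\gamma_d\tau^2$ for each $\tau$. By convexity the derivatives also converge. Hence
\[
\KL(Q\|P)=\Lambda'(1)-\Lambda(1)=(\gamma_d+o(1))\beta^8N ,
\]
which completes the proof of Theorem \ref{th:rate}. \qed

\section{Discussion}

For ferromagnets with bounded local fields, approximation by a Cox distribution with vanishing divergence per spin is possible only if, for every $\kappa$, almost all sites lie in $\kappa$-clusters of bounded size. The accuracy of a mean field method is not enough. For example, Theorem \ref{th:global} applies to uniform ferromagnets on chains and on trees of bounded degree, where the Bethe approximation is exact.

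This does not contradict the numerical results of \cite{Wohrer}, which concern covariances. Theorem \ref{th:rate} shows that, on a lattice in zero field, the unavoidable error at high temperature appears only at order $\beta^8$. Its proof also identifies the role of the self-couplings in that setting. The error on stars is proportional to the latent variance, which positivity forces to be at least about $2d\beta$ on average. On an even torus this is the value selected by the minimum trace rule of \cite{Wohrer}, and the optimal construction uses it to leading order. The error on shells does not depend on this choice.

The sign rule may also be useful with data, because it holds whatever the number of unobserved spins. A triple with all $\theta_i>0$ and $\theta_{123}>0$ cannot be part of any ferromagnetic network whose fields have a common sign. Under the conditions of Proposition \ref{pr:cox}(a), Gaussian common input produces a positive $\theta_{123}$.

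Three questions remain open. The constants $\eta$ and $c$ come from compactness arguments and are not explicit. Small clusters are not classified; a version of Proposition \ref{pr:cox} without the weak correlation assumption would give $n=4$ in Theorem \ref{th:local}. Finally, frustrated couplings and fields of both signs are not covered, since the sign rule fails for them.

\appendix

\section{Weak coupling expansion for the Cox distribution}
\label{app:cox}

\subsubsection*{Proof of Lemma \ref{lem:convex}}

We need $\lambda''(t)>0$ for $t>0$, and $\lambda'''(0)>0$. For $w=1$, $2\lambda(t)=\ln\Phi(t)-\ln\Phi(-t)$, with $\Phi$ the normal distribution function. Both claims follow from Sampford's inequality $(\ln\Phi)'''>0$ \cite{Sampford}.

For $w<1$, put $v=w^2/(1-w)^2$, $\mu=\sqrt v\,t$ and $S(x)=\E[1/\cosh(x+\sqrt vX)]$. A Gaussian change of variable gives $\Pr(s=\pm1)=\frac12e^{\pm\mu+v/2}S(\mu\pm v)$, so
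\[
\lambda=\mu+\tfrac12\big[\ln S(\mu+v)-\ln S(\mu-v)\big].
\]
As $S$ is even, it suffices to prove $(\ln S)'''(x)>0$ for $x>0$. Up to a factor $v^{-3}$, this is the third cumulant of the density proportional to $e^{xr/v-r^2/2v}/\cosh r$.

I use the method of \cite{EM} again. Take four independent samples $r=(r_1,\dots,r_4)$ and put $y=Or$, with $O$ from eq.~(\ref{eq:O}). The cumulant equals $-2\E[y_2y_3y_4]$. The list of the sixteen vectors $O\sigma$ in Section \ref{sec:sign} gives
\[
\prod_a2\cosh r_a=A_0+A_1,\qquad A_0=2\sum_k\cosh2y_k+8\prod_k\cosh y_k,\qquad A_1=8\prod_k\sinh y_k .
\]
The density of $y$ is thus $e^{2xy_1/v}(A_0-A_1)\,\omega(y)$, where $\omega\propto e^{-|y|^2/2v}/(A_0^2-A_1^2)$ is positive and even in each coordinate. Consequently,
\[
-\E[y_2y_3y_4]=8\int\sinh(2xy_1/v)\sinh y_1\prod_{k=2}^4(y_k\sinh y_k)\,\omega(y)\,{\rm d}y>0. \qquad\qed
\]

\subsubsection*{Effective interactions as coordinates}

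I turn to Proposition \ref{pr:cox}. Each probability $p(s)$ is the integral of a function with values in $[0,1]$ against the density of $\mathcal N(t,R)$. It is therefore holomorphic in $(t,R)$ for $R$ near $I$, and depends continuously on $w$.

At $R=I$ we have $\theta_i=\lambda_i(t_i)$ and $\theta_{ij}=0$. The Jacobian of $(t_i,R_{ij})\mapsto(\theta_i,\theta_{ij})$ is triangular there, with positive diagonal entries $\lambda_i'$ and $\lambda_i'\lambda_j'$. So the $(\theta_i,\theta_{ij})$ are holomorphic coordinates near $\{|t_i|\le T,\ R=I\}$. By compactness, the neighborhood and all bounds below are uniform for $w_i\in[w_0,1]$. In particular $\theta_{ij}=O(\delta)$.

Uniqueness of the coordinates has two consequences. If all $\theta_i$ vanish, then $t=0$, by a global flip. If the graph of nonzero $\theta_{ij}$ is disconnected, the product of the Cox distributions of its components has the same coordinates, so $R$ is block diagonal and the top interaction vanishes. Under the hypotheses of the proposition, this graph is therefore connected. Moreover, the top interaction $\Theta$, equal to $\theta_{123}$ or $\theta_{1234}$, has an expansion
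\begin{equation}
\label{eq:series}
\Theta=\sum_{m}k_m(\theta_1,\theta_2,\dots)\prod_{i<j}\theta_{ij}^{m_{ij}}
\end{equation}
over \emph{connected} multigraphs $m$ on all the sites. By Cauchy's estimates, $k_m$ and its gradient are bounded by $C^{|m|}$, where $|m|$ is the number of edges.

Flipping spin $i$ changes the signs of $\Theta$, of $\theta_i$ and of the $\theta_{ij}$. Hence $k_m$ is odd in $\theta_i$ whenever $i$ has even degree, and then $|k_m|\le C^{|m|}|\theta_i|$.

\subsubsection*{Two spins}

Let $p_i(s_i)$ be the law of an isolated spin, and $g_i=\tanh\lambda_i$. Its derivatives in $t_i$ satisfy
\[
p_i'/p_i=\lambda_i'(s_i-g_i),\qquad p_i''/p_i=\lambda_i'^2(\varphi_i-2g_i)(s_i-g_i).
\]
Expand the logarithm of $p=p_1p_2+R_{12}p_1'p_2'+\frac12R_{12}^2p_1''p_2''+O(R_{12}^3)$. With $x_0=R_{12}\lambda_1'\lambda_2'$, this gives
\[
\theta_{12}=x_0+\tfrac12x_0^2(\varphi_1\varphi_2-2g_1\varphi_2-2g_2\varphi_1)+O(x_0^3),\qquad
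\theta_1=\lambda_1-x_0g_2+O(x_0^2),
\]
and likewise for $\theta_2$. Define $x$ as $x_0$, but with $\lambda_i'$ evaluated at $\lambda_i^{-1}(\theta_i)$. Then $x_0=x+x^2(\varphi_1g_2+\varphi_2g_1)+O(x^3)$, so
\[
\theta_{12}=:\Psi(\theta_1,\theta_2,R_{12})=x+\tfrac12x^2\varphi_1\varphi_2+O(x^3),
\]
where from now on $\varphi_i=\varphi_i(\theta_i)$. Since $\partial x/\partial\theta_2=x\varphi_2$,
\begin{equation}
\label{eq:dPsi}
\frac{\partial\Psi}{\partial\theta_2}=\varphi_2\,\theta_{12}+\tfrac12\varphi_1(\varphi_2'+\varphi_2^2)\,\theta_{12}^2+O(\theta_{12}^3).
\end{equation}

\subsubsection*{Three spins}

To first order in $(R_{13},R_{23})$, conditioning on $s_3$ only shifts $t_i$ by $R_{i3}\,p_3'/p_3$ for $i=1,2$. The conditional law has interactions $\theta_1\pm\theta_{13}$, $\theta_2\pm\theta_{23}$ and $\theta_{12}\pm\Theta$. So, to first order in $(\theta_{13},\theta_{23})$,
\[
\Theta=\theta_{13}\,\partial\Psi/\partial\theta_1+\theta_{23}\,\partial\Psi/\partial\theta_2 .
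\]
By eq.~(\ref{eq:dPsi}) and symmetry, for $\{i,j,l\}=\{1,2,3\}$ the series (\ref{eq:series}) contains the terms
\begin{equation}
\label{eq:lead}
\varphi_j\,\theta_{ij}\theta_{jl}\qquad\text{and}\qquad\tfrac12\varphi_i(\varphi_j'+\varphi_j^2)\,\theta_{ij}^2\theta_{jl}.
\end{equation}
By Lemma \ref{lem:convex} and compactness, the first coefficient is at least $c\theta_j$, and the second is at least $c\theta_i-C\theta_j$, for some $c>0$. Put
\[
\Pi=\sum_{(i,j,l)}\big(\theta_j\theta_{ij}\theta_{jl}+\theta_i\theta_{ij}^2\theta_{jl}\big),
\]
where the sum is over permutations of the three sites.

Every multigraph on three vertices has a vertex of even degree. If the multigraph is connected, this vertex either has two neighbors, or has a single neighbor with multiplicity at least two. Thus each term of eq.~(\ref{eq:series}) not listed in eq.~(\ref{eq:lead}) is bounded by $C^{|m|}$ times a monomial of $\Pi$, times at least $\max(1,|m|-3)$ further factors $\theta_{ij}=O(\delta)$. Summing gives $\Theta\ge(c'-C'\delta)\Pi$, with $c'>0$. Finally $\Pi>0$, because the graph is connected and some $\theta_i$ is positive. This proves (a).

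\subsubsection*{Four spins}

Here all $\theta_i$ vanish, so only multigraphs with four odd degrees contribute. To first order in the $R_{i4}$, conditioning on $s_4=1$ gives a Cox distribution on three spins, with fields $\theta_{i4}$ and top interaction $\Theta$. By eq.~(\ref{eq:lead}), the series contains
\[
\varphi_2'(0)\,\theta_{12}\theta_{23}\theta_{24}\qquad\text{and}\qquad\tfrac12\varphi_1'(0)\varphi_2'(0)\,\theta_{14}\theta_{12}^2\theta_{23},
\]
together with their images under permutations. All these coefficients are positive.

In any contributing multigraph, the edges of odd multiplicity form a graph with degrees $1$ or $3$. If some degree is $3$, the monomial is a multiple of one of the first type. Otherwise these edges form a perfect matching. Connectedness then requires an edge of multiplicity at least two between the matched pairs, so the monomial is a multiple of one of the second type.

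For small $\delta$, it follows that $\Theta$ is at least half the sum of the displayed terms and their images. This sum is positive, since a connected graph on four vertices contains a vertex of degree three or a spanning path. This proves (b). \qed

\section{Distributions close to a Cox distribution}
\label{app:transport}

This appendix proves Lemma \ref{lem:transport}. I drop the index $N$ and fix $\eps\in(0,1)$. Write $X=R^{1/2}g$, with $g$ standard normal. Give $(s,g)$ the law $\nu(s)Q({\rm d}g|s)$. Its divergence from the joint law under $Q$ is $\Delta=\KL(\nu\|Q)=o(N)$.

\subsubsection*{Choice of a subspace}

For a subspace $V$, let $\Delta(V)\le\Delta$ be the divergence of the projection of $g$ on $V$ from the standard normal law. Start from $V=\{0\}$, and enlarge $V$ as long as some $V'\supset V$ has
\[
\Delta(V')-\Delta(V)>\eps(\dim V'-\dim V).
\]
The process stops with $\dim V\le\Delta/\eps=o(N)$. Let $z$ be the projection of $g$ on $V$. The law $Q_z$ of the spins under $Q$ given $z$ is again a Cox distribution.

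Let $u_i$ be the unit vector along the component in $V^\perp$ of the linear form $X_i$, or zero if this component vanishes. Choose coordinates $g_1,g_2,\dots$ on $V^\perp$ that diagonalize $\sum_iu_iu_i^\top$. The eigenvalues $\omega_1\ge\omega_2\ge\dots\ge0$ have sum at most $N$. Let $\Delta_j$ be the average divergence from $\mathcal N(0,1)$ of the law of $g_j$ given $z,g_1,\dots,g_{j-1}$. The stopping rule and the chain rule give $\Delta_1+\dots+\Delta_j\le\eps j$ for all $j$. Summation by parts yields $\sum_j\omega_j\Delta_j\le\eps N$.

\subsubsection*{Coupling}

Map each conditional law of $g_j$ monotonically to $\mathcal N(0,1)$. This defines a standard normal vector $g'$ on $V^\perp$, independent of $z$. Talagrand's transport inequality \cite{Talagrand} gives $\E(g_j-g_j')^2\le2\Delta_j$. Hence
\[
\sum_i\E(u_i\cdot g-u_i\cdot g')^2\le2\eps N .
\]
Given $g$, draw $s''$ from the product law $Q(\cdot|g)$ and $s'$ from the product law $Q(\cdot|z,g')$, coupled optimally at each site. Given $z$, the conditional mean of spin $i$ is a monotone function of $u_i\cdot g$ with values in $[-1,1]$. If $u_i\ne0$, then $u_i\cdot g'$ is standard normal. So, for every $\tau>0$,
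\[
\Pr(s_i'\ne s_i'')\le\tau+\tau^{-2}\,\E(u_i\cdot g-u_i\cdot g')^2 .
\]
Take $\tau=\eps^{1/3}$. Marton's inequality \cite{Marton} states that $W(\cdot,\pi)\le\sqrt{N\,\KL(\cdot\|\pi)/2}$ for a product law $\pi$. Applied given $g$, it couples $s$ with $s''$ at average cost at most $\sqrt{N\Delta/2}$. Altogether, $s$ and $s'$ differ at no more than $3\eps^{1/3}N+o(N)$ sites on average, and $s'$ has law $Q_z$ given $z$.

\subsubsection*{Discretization}

Partition $V$ into cells, by rounding each mean $\E_{Q_z}s_i$ down to a multiple of $\eps$. Each mean is a monotone function of a linear form in $z$. The cells are thus determined by $O(N/\eps)$ hyperplanes in dimension $k=\dim V=o(N)$. Their number is at most $(CN/\eps k)^k=e^{o(N)}$, or one if $k=0$.

If $z,z'$ lie in the same cell, then $W(Q_z,Q_{z'})\le\eps N$. Indeed, with the same remaining noise in both models, the two values of each spin are ordered, so they differ with probability half the difference of their means.

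Let $\nu_c$ be the law of $s$ given the cell $c$, and let $Q_c=Q_z$ for one $z$ in that cell. Averaging over cells,
\[
\E\,W(\nu_c,Q_c)\le4\eps^{1/3}N+o(N),\qquad
\E\,\KL(\nu_c\|P)\le\KL(\nu\|P)+\ln\#\{\text{cells}\}=o(N).
\]
By Markov's inequality, some cell satisfies both bounds up to a factor $3$. Letting $\eps\to0$ slowly with $N$ proves the lemma. \qed

\section{Distributions close to a ferromagnet}
\label{app:rigid}

This appendix proves Lemma \ref{lem:rigid}. The plan is that of Lebowitz \cite{Lebowitz}: if there is no latent heat, then there are at most two phases. The absence of latent heat is known on $\mathbb Z^d$ and on amenable transitive graphs \cite{Bodineau,Raoufi}. It is needed here for arbitrary sequences of graphs, so I include a proof.

Let $D=L/\kappa$, and let $\mathcal E(s)$ be the sum of $s_is_j$ over all $\kappa$-bonds. For $|\tau|<\kappa$, put
\[
p_N(\tau,b)=\frac1N\ln\E_P\exp\Big(\tau\mathcal E+b\sum_is_i\Big),\qquad M_N(b)=\partial_bp_N(0,b).
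\]
The $p_N$ are convex and uniformly Lipschitz. Pass to a subsequence along which they converge to a function $p$.

By the Lee--Yang theorem \cite{LY}, a partition function with nonnegative couplings does not vanish when all fields have positive real part. So $p_N(\tau,\cdot)$ is holomorphic for $\mathrm{Re}\,b>0$, with
\begin{equation}
\label{eq:LY}
\mathrm{Re}\,p_N(\tau,b)\le D|\tau|+\mathrm{Re}\,b .
\end{equation}
Holomorphic functions on this half-plane that converge on the positive axis, and whose real parts are locally uniformly bounded above, converge locally uniformly (Montel and Vitali). Hence $p(\tau,\cdot)$ is holomorphic and satisfies eq.~(\ref{eq:LY}). In particular $M_N(b)$ converges for $b>0$ to a bounded nondecreasing function $M(b)$, which has a limit as $b\downarrow0$.

I also use Holley's comparison theorem \cite{GHM}. Suppose that each single-site conditional field of a positive distribution $P'$ differs from that of $P^b$ by at most $\eps$. Then $P'$ lies stochastically between $P^{b-\eps}$ and $P^{b+\eps}$. So does $P^b$, and monotone couplings give
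\begin{equation}
\label{eq:holley}
W(P',P^b)\le N\big[M_N(b+\eps)-M_N(b-\eps)\big].
\end{equation}

\subsubsection*{Absence of latent heat}

By convexity, the limit $q(\tau,b)=\lim_{\eps\downarrow0}p(\eps\tau,\eps b)/\eps$ exists, and it is Lipschitz. The bound (\ref{eq:LY}) is invariant under this rescaling. Hence $q(\tau,\cdot)$ is analytic on $b>0$.

Fix $b>D$. For $|\tau|\le1$, the tilt by $\eps\tau\mathcal E$ changes each conditional field by at most $\eps D$, and one flip changes $\mathcal E$ by at most $2D$. By eq.~(\ref{eq:holley}),
\[
|\partial_\tau p_N(\eps\tau,\eps b)-\partial_\tau p_N(0,\eps b)|\le2D\big[M_N(\eps b+\eps D)-M_N(\eps b-\eps D)\big].
\]
The right side vanishes as $N\to\infty$ and then $\eps\downarrow0$. Therefore
\[
q(1,b)+q(-1,b)-2q(0,b)=0
\]
for $b>D$. By analyticity this holds for all $b>0$, and by continuity at $b=0$. So $p(\cdot,0)$ is differentiable at $0$.

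The entropy inequality gives $\tau\E_\pi\mathcal E\le\KL(\pi\|P)+Np_N(\tau,0)$, for any distribution $\pi$ and either sign of $\tau$. It follows that
\begin{equation}
\label{eq:energy}
\E_\pi\mathcal E/N\to\partial_\tau p(0,0)\qquad\text{whenever } N\to\infty\text{ and }\KL(\pi\|P)/N\to0 .
\end{equation}

\subsubsection*{Marginals on the blocks}

Fix $b>0$ and put $\eps=2^{-n}b$. Below, $o(1)$ refers to the limit $N\to\infty$ followed by $b\downarrow0$. Since $\mathcal G_B^b$ is convex, the minimax theorem gives a function $f_B$ of the spins in $B$, with values in $[0,1]$, such that
\[
\E_\nu f_B-\max_{\pi\in\mathcal G_B^b}\E_\pi f_B=\TV(\nu_B,\mathcal G_B^b).
\]
Put $f=\sum_Bf_B$, and define
\[
P^f\propto P\,e^{\eps f},\qquad P^*\propto P^b\exp\Big(\eps\sum_B\sum_{\emptyset\ne S\subseteq B}s_S\Big).
\]
The entropy inequality and convexity give $\eps\E_\nu f\le\KL(\nu\|P)+\eps\E_{P^f}f$. Hence
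\begin{equation}
\label{eq:reduce}
\sum_B\TV(\nu_B,\mathcal G_B^b)\le\KL(\nu\|P)/\eps+\sum_B\TV(P_B^f,\mathcal G_B^b).
\end{equation}
The extra terms in $P^*$ change each conditional field by at most $b/2$. So eq.~(\ref{eq:holley}) gives $W(P^*,P^b)=o(1)N$. It remains to compare $P^f$ with mixtures of $P^*$ and its flip.

Let $x_S$ and $y_S$ be the means of $s_S$ under $P^*$ and $P^f$. Each interaction coefficient of $P^*$ is at least the absolute value of the corresponding coefficient of $P^f$. Under this condition $|y_S|\le x_S$, and Lebowitz's inequality \cite{Lebowitz} states that, for any pair $e$,
\begin{equation}
\label{eq:leb}
|x_S\,y_{S\triangle e}-y_S\,x_{S\triangle e}|\le x_e-y_e .
\end{equation}
Let $\zeta_B$ be the sum of $x_e-y_e$ over the $\kappa$-bonds in $B$. Both $P^*$ and $P^f$ have divergence $O(b)N$ from $P$. By eq.~(\ref{eq:energy}),
\[
\sum_B\zeta_B\le\E_{P^*}\mathcal E-\E_{P^f}\mathcal E=o(1)N .
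\]

Griffiths' inequalities give $x_S>0$, and $x_{S\triangle e}\ge x_S\tanh\kappa$ for each $\kappa$-bond $e$. Two subsets of $B$ of the same parity are linked by fewer than $n$ moves $S\mapsto S\triangle e$ along a spanning tree. Their values of $x_S$ are thus comparable, with constants depending on $n$ and $\kappa$ only.

Put $\rho_S=y_S/x_S\in[-1,1]$, and apply eq.~(\ref{eq:leb}) along these moves. For even $S$, start from $x_\emptyset=\rho_\emptyset=1$ to get $|y_S-x_S|\le C\zeta_B$. For odd $S$, start from a fixed site $i\in B$ to get
\[
|y_S-\rho_{\{i\}}x_S|\le C\min\big(x_{\{i\}},\,\zeta_B/x_{\{i\}}\big)\le C\sqrt{\zeta_B}.
\]
The mixture of $P_B^*$ and its flip with weights $(1\pm\rho_{\{i\}})/2$ has even moments $x_S$ and odd moments $\rho_{\{i\}}x_S$. It is therefore within $C\sqrt{\zeta_B}$ of $P_B^f$ in total variation. By the Cauchy--Schwarz inequality,
\[
\sum_B\TV(P_B^f,\mathcal G_B^b)\le C\Big(N\sum_B\zeta_B\Big)^{1/2}+W(P^*,P^b)=o(1)N .
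\]
Together with eq.~(\ref{eq:reduce}), this proves the lemma. \qed

\end{document}
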